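# Bayesian Inference from One Particle of a Synchronized McKean–Vlasov System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian methods for partially observed McKean–Vlasov stochastic differential equations have been analyzed at a fixed observation horizon $T$. We determine the posterior as $T\to\infty$ when the law of the process approaches a stable limit cycle, as it does in a synchronized population. One particle on a torus is observed with noise at integer times, and both drift and diffusion may depend on the law. We prove a Bernstein–von Mises theorem, with explicit covariance, for the mean-field model and for all population sizes $N\ge T^\beta$, $\beta>1$. The posterior variance of the collective frequency has order $T^{-3}+(NT)^{-1}$. The $N$-particle and mean-field posteriors merge when $N/T^2\to\infty$, and they do not when $N$ is proportional to $T^2$. When $N=o(T^2)$, the single noisy particle estimates the frequency with variance $D/(NT)$, where $D$ is the phase diffusion constant. This equals, constant included, the efficiency bound under an unknown drift for continuous and noise-free observation of all $N$ particles.

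**Keywords:** Bernstein–von Mises theorem, hidden Markov models, interacting particle systems, limit cycles, phase diffusion.

## 1 Introduction

Section 1.1 explains the problem and reviews earlier work, Section 1.2 describes the results, and Section 1.3 gives the plan.

### 1.1 Background and Motivation

A McKean–Vlasov stochastic differential equation (MVSDE) describes a typical member of a large interacting population. Often only one member can be recorded, at discrete times and with error. Ning and Wu (2026), following Jasra, Maama and Tempone (2024), construct posterior samplers for such data when both coefficients depend on the law. They replace the law by the empirical measure of $N$ particles and bound the resulting error for fixed $T$. This leaves open what the posterior learns from a long record, and how $N$ must grow with its length.

One of their motivations is synchronization in neural populations, where the law can keep oscillating. The large-sample theory known to us does not cover that regime. Results for one long trajectory concern a law that equilibrates (Pavliotis and Zanoni, 2022; Genon-Catalot and Larédo, 2024). Other results fix $T$ and use the whole population or its density (Della Maestra and Hoffmann, 2023; Nickl, Pavliotis and Ray, 2024). Bernstein–von Mises theorems for hidden Markov models, such as that of de Gunst and Shcherbakova (2008), assume a homogeneous hidden chain.

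Two other lines of work are close to ours. The frequency of a prescribed periodic signal can be estimated at rate $T^{-3/2}$ (Walker, 1971). See Holbach (2019) for periodically forced diffusions, and Castillo (2012) and Serra (2026) for semiparametric Bayesian treatments of periodic signals. A population, however, generates its own signal, and when the population is finite the phase of this signal diffuses on the time scale $N$ (Bertini, Giacomin and Poquet, 2014; Luçon and Poquet, 2021). Pikovsky and Rosenblum (2024) discuss the detection of synchrony from few units, and Barbieri and Colavolpe (2007) study Cramér–Rao bounds for a carrier with phase noise. We ask:

- What does the posterior learn from one particle of an oscillating population, and how much more would the other particles reveal?
- How large must $N$ be for the particle and mean-field posteriors to agree?

### 1.2 Our Contributions

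Theorem 4.1 shows that the posterior is asymptotically Gaussian for every $N\ge T^\beta$ with $\beta>1$, including $N=\infty$. Up to an arbitrarily small power, this is the whole range in which the population follows its mean-field limit. The population size enters the covariance through one number $\kappa$, proportional to $T/\sqrt N$. If the collective frequency is the only parameter, the posterior precision is
$$
\frac{NT}{D}\Big(1-\frac{\tanh\kappa}{\kappa}\Big).
$$

Theorem 4.2 identifies $N\asymp T^2$ as the threshold for mean-field inference. At that scale the particle approximation no longer recovers the mean-field posterior. Mean-field credible intervals also lose their coverage on data from a finite population. Both failures occur at times of order $\sqrt N$, long before the empirical measure leaves the mean-field trajectory.

Theorem 4.3 shows that beyond this threshold one noisy particle estimates the frequency at the same rate as a continuous record of all $N$ paths. If the family of drifts is rich enough, the constant is also the same. The reason is that the collective phase accumulates the noise of all particles, and any one particle reveals that phase accurately enough. In the Kuramoto model at twice the critical coupling, the relative efficiency of one oscillator is about $97.5\%$, at every fixed level of observation noise.

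The proof first replaces the particle system, in total variation, by a hidden Markov model driven by a Brownian phase. It then establishes local asymptotic normality although the effective dimension of the latent phase path may diverge. We borrow the asymptotic phase map from Guckenheimer (1975) and Luçon and Poquet (2021), and cumulant bounds for likelihood derivatives from Bickel, Ritov and Rydén (2002). The passage from complete to observed data follows Le Cam and Yang (1988), and the shift of a Gaussian nuisance path follows Castillo (2012).

### 1.3 Organization of the Paper

Section 2 defines the model. Section 3 constructs the reduced model and the statistic at which the posterior is centered. Section 4 states the theorems, Section 5 applies them to coupled oscillators, and Section 6 concludes. The assumptions and all proofs of the theorems are in the Supplementary Materials.

## 2 Model Formulation

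Section 2.1 describes the observations and the posteriors, and Section 2.2 introduces the quantities attached to a limit cycle.

### 2.1 Partially Observed McKean–Vlasov SDEs and Finite Populations

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and let $\mathcal P$ be the set of probability measures on $\mathbb T^d$. The parameter set $\Theta\subset\mathbb R^p$ is compact, and the true value $\theta_0$ lies in its interior. For a vector-valued kernel $\zeta_\theta$, write
$$
a_\theta[\mu](x)=a_\theta\Big(x,\int\zeta_\theta(x,x')\mu(dx')\Big),\qquad b_\theta[\mu](x)=b_\theta\Big(x,\int\zeta_\theta(x,x')\mu(dx')\Big).
$$
The MVSDE is
$$
dX_t=a_\theta[\mu_t](X_t)\,dt+b_\theta[\mu_t](X_t)\,dW_t,\qquad \mu_t=\operatorname{Law}(X_t),\qquad X_0=x_0. \tag{2.1}
$$
Its particle version, with independent Brownian motions and all particles started at $x_0$, is
$$
dX^i_t=a_\theta[\mu^N_t](X^i_t)\,dt+b_\theta[\mu^N_t](X^i_t)\,dW^i_t\quad(0\le i\le N),\qquad \mu^N_t=\frac1N\sum_{i=1}^N\delta_{X^i_t}. \tag{2.2}
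$$
The observed particle is $X=X^\iota$ with $\iota\in\{0,1\}$. The choice $\iota=1$ describes a member of a finite population. The choice $\iota=0$ describes a passive particle in a simulated field, which is the approximation of Ning and Wu (2026) without time discretization. All results hold for both choices. We let $N=\infty$ stand for (2.1).

Given the paths, the observations $Y_1,\dots,Y_T$ are independent with densities $g_\theta(X_k,\cdot)$. Let $P^N_\theta$ be the law of $Y_{1:T}$ and $p^N_\theta$ its density. The posterior is
$$
\pi^N(d\theta\mid Y_{1:T})\propto p^N_\theta(Y_{1:T})\,\nu(\theta)\,d\theta,
$$
where the prior density $\nu$ is bounded, and is continuous and positive at $\theta_0$. Throughout, $T\to\infty$ and
$$
N=N_T\in\mathbb N\cup\{\infty\},\qquad N\ge T^\beta\quad\text{for a fixed }\beta>1. \tag{2.3}
$$
Decreasing $\beta$ if necessary, we take $\beta\le4/3$.

### 2.2 Collective Oscillations

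Let $\Phi^\theta_t\mu$ be the law at time $t$ of the MVSDE started from the law $\mu$. We assume that $\Phi^{\theta_0}_t\delta_{x_0}$ approaches a linearly stable periodic orbit. For $\theta$ near $\theta_0$, Lemma S.2 then provides a frequency $\omega(\theta)>0$, a cycle $\gamma_\theta:\mathbb T\to\mathcal P$ and an asymptotic phase $\Psi_\theta(\mu)\in\mathbb T$ such that
$$
\Phi^\theta_t\mu-\gamma_\theta\big(\Psi_\theta(\mu)+\omega(\theta)t\big)\to0,\qquad \Psi_\theta(\delta_{x_0})=0 .
$$
The derivative of $\Psi_\theta$ at $\mu$ is represented by a function $Z_\theta[\mu]$ on $\mathbb T^d$, defined up to a constant. The phase response and the phase diffusion constant are
$$
\chi_\theta[\mu]=b_\theta[\mu]^\top\nabla Z_\theta[\mu],\qquad D(\theta)=\int_{\mathbb T}\int_{\mathbb T^d}\big|\chi_\theta[\gamma_\theta(\varphi)]\big|^2\,d\gamma_\theta(\varphi)\,\frac{d\varphi}{2\pi}. \tag{2.4}
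$$
Put $D=D(\theta_0)$. We assume $\nabla\omega(\theta_0)\ne0$, and near $\theta_0$ we use smooth coordinates $\theta=(\eta,\omega)\in\mathbb R^{p-1}\times\mathbb R$ whose last entry is the frequency. Thus $\theta_0=(\eta_0,\omega_0)$.

Let $\mathsf P_{\theta,\varphi}$ be the law of the observations when (2.1) starts from the law $\gamma_\theta(\varphi)$. Let $\mathbf J$ be the limit of $T^{-1}$ times the Fisher information of $Y_{1:T}$ in the family $(\eta,\varphi)\mapsto\mathsf P_{(\eta,\omega_0),\varphi}$ at $(\eta_0,0)$. By Lemma S.5 the limit exists and is positive definite. Completing the square gives
$$
(u,z)^\top\mathbf J\,(u,z)=u^\top\tilde Ju+J\,(z+\alpha\cdot u)^2, \tag{2.5}
$$
with $\tilde J$ positive definite, $J>0$ and $\alpha\in\mathbb R^{p-1}$. The number $J$ is the information about the phase carried by one observation. Finally, set
$$
\kappa=T\sqrt{\frac{DJ}{N}},\qquad
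\mathcal I_\kappa=\begin{pmatrix}\tilde J+J\,\dfrac{\tanh\kappa}{\kappa}\,\alpha\alpha^\top& J\,\dfrac{1-\operatorname{sech}\kappa}{\kappa^2}\,\alpha\\[3mm] J\,\dfrac{1-\operatorname{sech}\kappa}{\kappa^2}\,\alpha^\top& J\,\dfrac{\kappa-\tanh\kappa}{\kappa^3}\end{pmatrix}. \tag{2.6}
$$
Expressions in $\kappa$ are extended to $\kappa=0$ by continuity.

## 3 Methodology

Section 3.1 defines the model that replaces the particle system, and Section 3.2 defines the centering statistic.

### 3.1 The Phase Model

For a path $\mathsf m=(\mathsf m_t)_{t\in[0,1]}$ of signed measures, let $q_\theta[\mathsf m](x,x')$ be the time-one transition density of the SDE with coefficients $a_\theta[\mathsf m_t]$ and $b_\theta[\mathsf m_t]$. Let $\mathsf r_t=\Phi^{\theta_0}_t\delta_{x_0}-\gamma_{\theta_0}(\omega_0t)$ be the transient, and put
$$
q_{k,\theta,\varphi}=q_\theta\Big[\big(\gamma_\theta(\varphi+\omega(\theta)(t-1))+\mathsf r_{k-1+t}\big)_{t\in[0,1]}\Big]. \tag{3.1}
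$$
Given a sequence $\vartheta=(\vartheta_k)_{k\le T}$ with $\vartheta_k=(\theta_k,\varphi_k)$, consider the hidden Markov model that starts at $x_0$ and uses $q_{k,\theta_k,\varphi_k}$ and $g_{\theta_k}$ at step $k$. Let $P_\vartheta$ be the law of its observations and $\ell(\vartheta)$ its log-likelihood. We write $\partial_k$ for the gradient in $(\eta_k,\varphi_k)\in\mathbb R^p$.

In the *phase model* one draws a standard Brownian motion $B$ on $[0,1]$, sets
$$
\vartheta_k=\Big(\theta,\ \omega(\theta)k+\sqrt{D(\theta)T/N}\,B_{k/T}\Big), \tag{3.2}
$$
and draws $Y_{1:T}$ from $P_\vartheta$. We denote the resulting law of $Y_{1:T}$ by $Q^N_\theta$.

### 3.2 The Centering Statistic

By Assumption (A4), the law of some block of observations depends on the phase. Hence there are integers $m,n\ge1$ and a bounded complex function $f$ such that
$$
F_\theta(\varphi)=\int f(y_{1:m})\,d\mathsf P_{\theta,\varphi}\quad\text{satisfies}\quad\int_{\mathbb T}F_{\theta_0}(\varphi)e^{-in\varphi}\frac{d\varphi}{2\pi}=1 .
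$$
For an interval $I\subset\{1,\dots,T\}$, let
$$
A_I=\frac1{|I|}\sum_{k\in I,\ k\le T-m}f(Y_{k+1:k+m})\,e^{-in\omega_0k}.
$$
Divide $\{1,\dots,T\}$ into blocks of lengths between $L=\lfloor T^{\beta/2}\rfloor$ and $2L$. For $k$ in the block $I$, put $\hat z_k=n^{-1}\arg A_I$, with the principal argument, and $\hat\vartheta_k=(\theta_0,\omega_0k+\hat z_k)$. For $w:[0,1]\to\mathbb R^p$, write $w_k=w(k/T)$ and define the one-step statistic
$$
\Delta(w)=T^{-1/2}\sum_{k=1}^Tw_k^\top\big\{\partial_k\ell(\hat\vartheta)+\mathbf J\,(0,\hat z_k)\big\}. \tag{3.3}
$$
For a local parameter $h=(u,v)\in\mathbb R^{p-1}\times\mathbb R$, put $\bar v=(1+\kappa)v$ and
$$
\theta(h)=\big(\eta_0+T^{-1/2}u,\ \omega_0+T^{-3/2}\bar v\big),
$$
$$
e_h(t)=\alpha\cdot u\,\frac{\cosh\kappa(1-t)}{\cosh\kappa}+\bar v\,\frac{\sinh\kappa t}{\kappa\cosh\kappa},\qquad w_h(t)=\big(u,\ e_h(t)-\alpha\cdot u\big). \tag{3.4}
$$
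Define the vector $\Delta_T$ by $h\cdot\Delta_T=\Delta(w_h)$, and the symmetric matrix $\bar{\mathcal I}$ by $h^\top\bar{\mathcal I}h=(u,\bar v)^\top\mathcal I_\kappa(u,\bar v)$. The center of the posterior will be $\hat\theta_T=\theta(\bar{\mathcal I}^{-1}\Delta_T)$.

## 4 Theoretical Results

The results use Assumptions (A1)–(A5) of Section S.1. They require smooth elliptic coefficients, a positive observation density, a linearly stable cycle with frequency outside a Lebesgue null set, and identifiability. The interaction need not be weak.

### 4.1 Main Results

**Theorem 4.1 (Bernstein–von Mises theorem).** *Assume (A1)–(A4) and (2.3). Assume also either (A5) or that the prior is supported in a sufficiently small neighborhood of $\theta_0$. Let $R_T=\operatorname{diag}(T^{1/2},\dots,T^{1/2},T^{3/2})$ and $\Sigma_T=(R_T\mathcal I_\kappa R_T)^{-1}$. Under $P^N_{\theta_0}$, in the coordinates $(\eta,\omega)$,*
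$$
\big\|\pi^N(\cdot\mid Y_{1:T})-\mathcal N(\hat\theta_T,\Sigma_T)\big\|_{\rm TV}\to0\ \text{ in probability},\qquad \Sigma_T^{-1/2}(\hat\theta_T-\theta_0)\Rightarrow\mathcal N(0,\mathrm{Id}).
$$
*The frequency entry of $\Sigma_T$ has order $T^{-3}+(NT)^{-1}$. If $N=o(T^2)$, it is asymptotic to $D/(NT)$.*

The first assertion includes that the posterior mass outside the coordinate neighborhood tends to zero. The next theorem compares the two posteriors on the same data.

**Theorem 4.2 (Threshold for mean-field inference).** *In the setting of Theorem 4.1, suppose that $\kappa\to\kappa_\infty<\infty$. In (a) and (b), the data may come from either $P^\infty_{\theta_0}$ or $P^N_{\theta_0}$.*

*(a) If $\kappa_\infty=0$, then $\|\pi^N-\pi^\infty\|_{\rm TV}\to0$ in probability.*

*(b) If $\kappa_\infty>0$, then $\|\pi^N-\pi^\infty\|_{\rm TV}\ge\delta(\kappa_\infty)-o_P(1)$, where $\delta(\kappa)>0$ for $\kappa>0$ and $\delta(\kappa)\to1$ as $\kappa\to\infty$.*

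*(c) Let $\xi$ be standard normal. Under $P^N_{\theta_0}$, the equal-tailed $\pi^\infty$-credible interval for $\omega$ of level $\mathbb P(|\xi|\le z)$ has limiting coverage*
$$
\mathbb P\Big(|\xi|\le z\big/\sqrt{1+c_0\kappa_\infty^2}\Big).
$$
*The constant $c_0>0$ depends only on $\mathbf J$, and $c_0=2/5$ when $p=1$.*

We now compare one particle with the whole population. Let $\mathcal E\subset\mathbb R^p$ be a subspace, in the original parametrization, such that $b_\theta[\mu]$ and $g_\theta$ do not change along $\theta_0+\mathcal E$. Write $\gamma=\gamma_{\theta_0}$. In the Hilbert space $L^2\big(\gamma(\varphi)(dx)\,d\varphi/2\pi;\mathbb R^d\big)$ consider
$$
\chi(\varphi,\cdot)=\chi_{\theta_0}[\gamma(\varphi)],\qquad \chi_{\mathbf e}(\varphi,\cdot)=b_{\theta_0}[\gamma(\varphi)]^{-1}\,\partial_{\mathbf e}a_\theta[\gamma(\varphi)]\big|_{\theta=\theta_0}\quad(\mathbf e\in\mathcal E).
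$$
Let $\Pi$ be the orthogonal projection onto $\{\chi_{\mathbf e}:\mathbf e\in\mathcal E\}$. Note that $\|\chi\|^2=D$. An estimator $\tilde\omega$ is *regular* if $\sqrt{NT}(\tilde\omega-\omega(\theta_T))$ has the same limit law under $\theta_T=\theta_0+\mathbf e/\sqrt{NT}$ for every $\mathbf e\in\mathcal E$.

**Theorem 4.3 (One particle versus the population).** *In the setting of Theorem 4.1, suppose that $N=o(T^2)$.*

*(a) The $\pi^N$-median of $\omega$, computed from $Y_{1:T}$ alone, is regular with limit law $\mathcal N(0,\|\chi\|^2)$.*

*(b) Suppose that all paths $X^1,\dots,X^N$ are observed on $[0,T]$ without noise. The limit law of every regular estimator of $\omega$ is the convolution of $\mathcal N(0,\|\Pi\chi\|^2)$ with some probability measure. Moreover, $\Pi\chi\ne0$ if $\partial_{\mathbf e}\omega(\theta_0)\ne0$ for some $\mathbf e\in\mathcal E$.*

*(c) Through the true system there passes a one-parameter family of drifts that satisfies (A1)–(A4) and has $\Pi\chi=\chi$.*

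By (b) and (c), $D/(NT)$ is the largest full-data bound over parametric families of drifts. It is therefore the efficiency bound for an unknown drift. By (a), one particle attains it in every model covered by Theorem 4.1. The observation density determines when this regime begins, through $J$, but it does not affect the limiting variance.

## 5 Application to Coupled Oscillators

Section 5.1 verifies the assumptions for a model with law-dependent diffusion, and Section 5.2 computes the efficiency of one oscillator.

### 5.1 Kuramoto Model with Law-Dependent Noise

Let $d=1$, $\theta=(K,\lambda,\omega)$ and
$$
dX_t=\Big(\omega+K\int\sin(x-X_t)\,\mu_t(dx)\Big)dt+\exp\Big(\frac\lambda2\int\cos(x-X_t)\,\mu_t(dx)\Big)dW_t .
$$
Let $Y_k$ be $X_k$ plus wrapped Gaussian noise. Then (A1) and (A2) hold. Fix $K>1$ and $\omega>0$.

For $\lambda=0$, this is the noisy Kuramoto model in a frame rotating at speed $\omega$. That model has a circle of stationary densities, the rotations of a density proportional to $e^{2Kr\cos x}$. Here $r>0$ solves $r=I_1(2Kr)/I_0(2Kr)$, and $I_0,I_1$ are modified Bessel functions. The linearized generator is self-adjoint in a weighted $H^{-1}$ space, with a simple zero eigenvalue and otherwise negative discrete spectrum (Bertini, Giacomin and Pakdaman, 2010). Every initial law with nonzero first Fourier coefficient converges to the circle (Giacomin, Pakdaman and Pellegrin, 2012). This gives (A3) for $\lambda=0$, and the proof of Lemma S.2 extends it to small $\lambda$.

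The cycle is locally unique, so it is invariant under rotations and is a rotating wave. The law $\mu_t$ is symmetric about $x_0+\omega t$. Hence the collective frequency is $\omega$ and the profile $\mathsf p$ of the wave is even. Solving the stationary equation in the rotating frame gives
$$
\log\mathsf p(x)=\text{const}-\lambda r\cos x+2K\,\frac{1-e^{-\lambda r\cos x}}{\lambda},\qquad r=\int\cos x\ \mathsf p(x)\,dx .
$$
At $\lambda=0$, and up to additive constants, the derivatives of $\log\mathsf p$ are as follows.

- The derivative in the phase is $2Kr\sin x$.
- The derivative in $K$ is $\partial_K(2Kr)\cos x$. It is nonzero because the equation for $r$ expresses $K$ as a smooth function of $2Kr$.
- The derivative in $\lambda$ is $-Kr^2\cos^2x$ plus a multiple of $\cos x$.

These functions are linearly independent, and they remain so for small $\lambda$. Convolution with a wrapped Gaussian is injective. Hence (A4) holds with $m=1$ for almost every $\omega$, and the theorems apply to priors supported near $\theta_0$.

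### 5.2 Efficiency of One Oscillator

Take $\lambda=0$ as the true value, and let $\mathcal E$ be spanned by the $K$ and $\omega$ directions. Then $\chi_\omega=1$ is orthogonal to $\chi_K$. Identity (S.8) below gives $\langle\chi_\omega,\chi\rangle=1$ and $\langle\chi_K,\chi\rangle=0$, so $\|\Pi\chi\|^2=1$. Bertini, Giacomin and Poquet (2014, Section 2.3) compute the phase response and obtain $D=(1-I_0(2Kr)^{-2})^{-1}$. The efficiency of one noisy oscillator relative to the whole population is therefore
$$
1-I_0(2Kr)^{-2}.
$$
For $K=2$ one has $2Kr\approx3.33$, and the efficiency is approximately $0.975$.

## 6 Conclusion

For a synchronized McKean–Vlasov system, the posterior from one particle learns the collective frequency at rate $T^{-3/2}$ until $T$ reaches $\sqrt N$. At that time mean-field inference loses its calibration. After it, the particle posterior attains the precision $NT/D$ available from the whole population.

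The analysis requires a compact state space and elliptic noise, so it does not cover the degenerate neuron model simulated by Ning and Wu (2026). We have not treated time discretization, horizons $T\gtrsim N$, or the comparison of the two posteriors when $N=o(T^2)$.

## S Supplementary Materials

### S.1 Regularity Assumptions

**(A1)** The functions $a$, $b$ and $\zeta$ are $C^\infty$ in all their arguments, for $\theta$ in a neighborhood of $\Theta$. The matrix $b$ is everywhere invertible.

**(A2)** The function $g_\theta(x,\cdot)$ is a density with respect to a probability measure $dy$ on the observation space. The function $\log g_\theta(x,y)$ and each of its derivatives in $(\theta,x)$ are bounded uniformly in $(\theta,x,y)$.

**(A3)** The trajectory $\Phi^{\theta_0}_t\delta_{x_0}$ converges to a nonconstant periodic orbit, of minimal period $2\pi/\omega_0$. The linearization of the period map at a point of the orbit, acting on distributions of zero mass, has $1$ as an algebraically simple eigenvalue. Its other eigenvalues have modulus less than $1$.

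The operator in (A3) maps distributions to smooth functions, by the regularization argument in Lemma S.1. It is therefore compact on every Sobolev space, and its nonzero spectrum does not depend on the space.

**(A4)** We have $\nabla\omega(\theta_0)\ne0$, and $\inf_{j\ge1}j^{1+\epsilon}\operatorname{dist}(j\omega_0,2\pi\mathbb Z)>0$ for every $\epsilon>0$. For some $m$, the density $p_{\eta,\varphi}$ of $Y_{1:m}$ under $\mathsf P_{(\eta,\omega_0),\varphi}$ has the following property: if $h\cdot\nabla_{\eta,\varphi}\,p_{\eta_0,\varphi}=0$ almost everywhere for every $\varphi$, then $h=0$.

For the last assumption, let $\mathsf S_{\theta,\mu}$ be the law of $(Y_k)_{k\ge1}$ when (2.1) starts from the law $\mu$. For a probability measure $\mathfrak m$ on $\mathcal P$, put $\mathsf S_{\theta,\mathfrak m}=\int\mathsf S_{\theta,\mu}\,\mathfrak m(d\mu)$. Put $\mathsf S_0=\int\mathsf P_{\theta_0,\varphi}\,d\varphi/2\pi$.

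**(A5)** If $\theta\ne\theta_0$ and $\mathfrak m$ is invariant under $\Phi^\theta_1$, then $\mathsf S_{\theta,\mathfrak m}\ne\mathsf S_0$.

The arithmetic condition in (A4) holds for almost every $\omega_0$. It implies that the first $j$ points of the rotation by $\omega_0$ have discrepancy $O(j^{-1+\epsilon})$. By Koksma's inequality, for every Lipschitz function $G$ on $\mathbb T$ with mean zero,
$$
\Big|\sum_{k\in I}G(\varphi+\omega_0k)\Big|\le C_\epsilon T^\epsilon\operatorname{Lip}(G) \tag{S.1}
$$
for all $\varphi$ and all intervals $I\subset\{1,\dots,T\}$ (Kuipers and Niederreiter, 1974, Chapter 2, Theorems 3.2 and 5.1).

**Conventions.** The constants $C,c>0$ and $\rho\in(0,1)$ may change between occurrences. They do not depend on $T$, $N$, $\theta$ or time indices. The set $U$ is an open box around $\theta_0$ in the coordinates $(\eta,\omega)$, and we shrink it finitely many times. Put
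$$
U_T=\{\theta\in U:\ nT|\omega-\omega_0|\le2\}.
$$
We write $O(T^{-\infty})$ for a quantity that is $O(T^{-j})$ for every $j$, uniformly in $\theta$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-\infty})$. We write $A\prec A'$, or $A=O_\prec(A')$, if $|A|\le T^\epsilon A'$ w.o.p. for every $\epsilon>0$. The filtration $\mathcal F_t$ is generated by the Brownian motions and the observations up to time $t$.

### S.2 Proof of Theorem 4.1

The proof has four steps and uses the lemmas of Section S.4.

**Step 1: Expansion of the centering statistic.** The two hyperbolic ratios in (3.4) are monotone in $t$, and $(1+\kappa)\tanh(\kappa)/\kappa\le2$. Hence the supremum and the total variation of $w_h$ are at most $C|h|$, uniformly in $\kappa$. Put $\bar e_h(t)=\int_t^1e_h$. Since $e_h''=\kappa^2e_h$, $e_h(0)=\alpha\cdot u$ and $e_h'(1)=\bar v$,
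$$
e_h(t)+\kappa^2\int_0^t\bar e_h=\alpha\cdot u+\bar vt. \tag{S.2}
$$
For $h'=(u',v')$, equation (2.5) and direct integration give
$$
\int_0^1w_h(t)^\top\mathbf J\,(u',\bar v't)\,dt=u^\top\tilde Ju'+J\int_0^1e_h(t)(\alpha\cdot u'+\bar v't)\,dt=h^\top\bar{\mathcal I}h'. \tag{S.3}
$$
Taking $h'=h$ and inserting (S.2), we obtain
$$
h^\top\bar{\mathcal I}h=\int_0^1w_h^\top\mathbf Jw_h+J\kappa^2\int_0^1\bar e_h^{\,2}. \tag{S.4}
$$
Thus $\bar{\mathcal I}$ is positive definite for each $\kappa$. It is continuous in $\kappa$ and tends to $\operatorname{diag}(\tilde J,J)$ as $\kappa\to\infty$. So $\bar{\mathcal I}$ and its inverse are uniformly bounded. This proves the assertions about the frequency entry of $\Sigma_T$.

Consider the phase model with parameter $\theta=\theta(h')\in U_T$. Define vectors $S$ and $G$ by
$$
h\cdot S=T^{-1/2}\sum_kw_h(k/T)^\top\partial_k\ell(\vartheta),\qquad h\cdot G=\sqrt J\,\kappa\int_0^1\bar e_h\,dB=\sqrt J\,\kappa\int_0^1e_h(t)B_t\,dt .
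$$
Given $B$, the score $S$ is centered and uniformly sub-Gaussian, by Lemma S.5(i)–(ii). The vector $G$ is Gaussian with bounded covariance, by (S.4). Apply Lemma S.6 with $w=w_h$ and replace the Riemann sum by an integral. The replacement costs $O_\prec\big((1+\kappa)(1+|h'|)/T\big)$ for $|h|\le1$. By (S.3), w.o.p.
$$
\Delta_T=\bar{\mathcal I}h'+S+\sqrt{D(\theta)/D}\;G+\mathcal R,\qquad |\mathcal R|\le C|\eta-\eta_0||h'|+CT^{-c}(1+|h'|). \tag{S.5}
$$
In particular, $\Delta_T=S+G+o_P(1)$ at $\theta_0$, and $\Delta_T$ is tight.

**Step 2: Local asymptotic normality.** Let $h=h_T$ be bounded. Let $\mathbb Q_0$ be the joint law of $(B,Y_{1:T})$ in the phase model at $\theta_0$, and let $\vartheta$ be the corresponding function (3.2) of $B$. Define a second law $\mathbb Q_h$ as follows. The process $B$ is a Brownian motion with drift $\sqrt J\kappa\bar e_h(t)$. Given $B$, the observations have law $P_{\vartheta+T^{-1/2}w_h}$, where $T^{-1/2}w_h(k/T)$ is added to $(\eta_k,\varphi_k)$.

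By (S.2), the phases used under $\mathbb Q_h$ are
$$
(\omega_0+T^{-3/2}\bar v)k+\sqrt{DT/N}\,B^0_{k/T}
$$
for a standard Brownian motion $B^0$. This is the phase model at $\theta(h)$ with two changes: $D$ replaces $D(\theta(h))$, and the kernels use $(\eta,\omega_0)$ in place of $(\eta,\omega)$. The expected sum of squares of the resulting changes in the $\vartheta_k$ is at most $C(T/N+1/T)$. By Lemmas S.3 and S.4, the law of $Y_{1:T}$ under $\mathbb Q_h$ is within $o(1)$ of $P^N_{\theta(h)}$ in total variation.

The Cameron–Martin formula gives
$$
\log\frac{d\mathbb Q_h}{d\mathbb Q_0}=h\cdot G-\frac{J\kappa^2}2\int_0^1\bar e_h^{\,2}+\ell(\vartheta+T^{-1/2}w_h)-\ell(\vartheta).
$$
Expand the last difference to second order. By Lemma S.5(i), the quadratic term is bounded and the remainder is $O(T^{-1/2})$, uniformly in the data. Hence $d\mathbb Q_h/d\mathbb Q_0$ is bounded in $L^2(\mathbb Q_0)$. Equations (S.17), (S.4) and (S.5) yield
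$$
\frac{d\mathbb Q_h}{d\mathbb Q_0}=\mathsf L^*_T(h)\,e^{o_P(1)},\qquad \mathsf L^*_T(h)=\exp\Big(h\cdot\Delta_T-\tfrac12h^\top\bar{\mathcal I}h\Big).
$$
Along any subsequence on which $\bar{\mathcal I}\to\mathcal I$ and $\Delta_T\Rightarrow\Delta$, uniform integrability gives $\mathbb E\exp(h\cdot\Delta-\frac12h^\top\mathcal Ih)=1$ for every $h$. So $\Delta\sim\mathcal N(0,\mathcal I)$. By Lemma S.4 the same holds under $P^N_{\theta_0}$, which proves the asymptotic normality of $\hat\theta_T$.

For each $R$, uniform integrability also shows that $(d\mathbb Q_h/d\mathbb Q_0-\mathsf L^*_T(h))\mathbf 1_{|\Delta_T|\le R}$ tends to zero in $L^1$. Condition on $Y_{1:T}$ and use the total variation approximations at $\theta(h)$ and $\theta_0$. Since $\mathsf L^*_T(h)$ is bounded on $\{|\Delta_T|\le R\}$, the ratio $\mathsf L_T(h)=p^N_{\theta(h)}/p^N_{\theta_0}$ satisfies
$$
E^N_{\theta_0}\big[\,|\mathsf L_T(h)-\mathsf L^*_T(h)|\,\mathbf 1_{|\Delta_T|\le R}\big]\to0. \tag{S.6}
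$$

**Step 3: Tests.** Shrink $U$ so that the remainder in (S.5) is at most $\frac12|\bar{\mathcal I}h'|+1$ for large $T$. Since $S$ and $G$ are sub-Gaussian,
$$
Q^N_{\theta(h)}(|\Delta_T|\le R)\le C_Re^{-c|h|^2}+O(T^{-\infty})\qquad\text{for }\theta(h)\in U_T. \tag{S.7}
$$
By Lemma S.4, a bound of the same form holds under $P^N_{\theta(h)}$. Lemma S.7 gives events $\mathcal A_T$ with $P^N_{\theta_0}(\mathcal A_T)\to1$ and $P^N_\theta(\mathcal A_T)=O(T^{-\infty})$ for all $\theta\notin U_T$ in the support of the prior.

**Step 4: Convergence of the posterior.** Let $\mathcal A=\mathcal A_T\cap\{|\Delta_T|\le R\}$. Let $\mathsf v_T=(1+\kappa)T^{-(p+2)/2}$ be the Jacobian of $h\mapsto\theta(h)$, and let $\Theta_M=\{\theta(h):|h|\le M\}$. By Fubini's theorem and Step 3,
$$
\frac1{\mathsf v_T}E^N_{\theta_0}\Big[\mathbf 1_{\mathcal A}\int_{\Theta\setminus\Theta_M}\frac{p^N_\theta}{p^N_{\theta_0}}\,\nu\,d\theta\Big]=\frac1{\mathsf v_T}\int_{\Theta\setminus\Theta_M}P^N_\theta(\mathcal A)\,\nu\,d\theta\le C_R\int_{|h|>M}e^{-c|h|^2}dh+o(1).
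$$
Express the prior density in the coordinates $(\eta,\omega)$. By (S.6) and dominated convergence,
$$
E^N_{\theta_0}\Big[\mathbf 1_{\mathcal A}\int_{|h|\le M}\big|\mathsf L_T(h)\nu(\theta(h))-\mathsf L^*_T(h)\nu(\theta_0)\big|\,dh\Big]\to0 .
$$
On $\mathcal A$, the integral of $\mathsf L^*_T$ is bounded below, and its integral over $|h|>M$ tends to zero uniformly as $M\to\infty$. Normalized, $\mathsf L^*_T$ is the density of $\mathcal N(\bar{\mathcal I}^{-1}\Delta_T,\bar{\mathcal I}^{-1})$. Letting $T$, then $M$, then $R$ tend to infinity completes the proof. ∎

### S.3 Proofs of Theorems 4.2 and 4.3

**Proof of Theorem 4.2.** The phases under $Q^N_{\theta_0}$ and $Q^\infty_{\theta_0}$ differ by $\sqrt{DT/N}\,B_{k/T}$. The sum of the squares of these differences is tight when $\kappa$ is bounded. Lemma S.3, applied in both directions, and Lemma S.4 show that $P^N_{\theta_0}$ and $P^\infty_{\theta_0}$ are mutually contiguous. Hence both Gaussian approximations in Theorem 4.1 hold under both laws. A superscript $0$ will denote the objects in (3.4) with $\kappa=0$.

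(a) Here $\bar{\mathcal I}\to\mathcal I_0$ and $w_h-w^0_h\to0$ uniformly. Under $Q^\infty_{\theta_0}$, Lemmas S.6 and S.5(ii) give $\Delta(w_h)-\Delta(w^0_h)\to0$ in probability. The two Gaussian laws therefore merge.

(b) Take
$$
\delta(\kappa)=\inf_x\big\|\mathcal N(x,\mathcal I_\kappa^{-1})-\mathcal N(0,\mathcal I_0^{-1})\big\|_{\rm TV}.
$$
For $\kappa>0$ we have $\tanh\kappa>\kappa-\kappa^3/3$, so $\mathcal I_\kappa\ne\mathcal I_0$ and $\delta(\kappa)>0$. The last diagonal entry of $\mathcal I_\kappa^{-1}$ is at least $\kappa^2/J$, so $\delta(\kappa)\to1$.

(c) Let $h$ be the last column of $\mathcal I_0^{-1}$. Under $\pi^\infty$, the variable $T^{3/2}(\omega-\omega_0)$ is asymptotically normal with mean $\Delta(w^0_h)$ and variance $h^\top\mathcal I_0h$. Under $Q^N_{\theta_0}$, Lemma S.6 gives
$$
\Delta(w^0_h)=S(w^0_h)+\sqrt J\,\kappa\int_0^1\bar e^{\,0}_h\,dB+o_P(1).
$$
For every real $t$, the ratio $\exp\{\ell(\vartheta+tT^{-1/2}w^0_h)-\ell(\vartheta)\}$ has conditional mean one given $B$. The argument of Step 2 above then shows that the conditional law of $S(w^0_h)$ tends to $\mathcal N(0,h^\top\mathcal I_0h)$ in probability. The claim follows with
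$$
c_0=\frac{J\int_0^1(\bar e^{\,0}_h)^2}{h^\top\mathcal I_0h}.
$$
This is positive because the last entry of $h$ is positive. For $p=1$ it equals $3\int_0^1\frac14(1-t^2)^2dt=2/5$. ∎

**Proof of Theorem 4.3.** (a) Here $\kappa\to\infty$ and $\bar{\mathcal I}\to\operatorname{diag}(\tilde J,J)$. By Theorem 4.1, the median $\tilde\omega$ satisfies
$$
\sqrt{NT}(\tilde\omega-\omega_0)=\sqrt{D/J}\,(\Delta_T)_p+o_P(1).
$$
The parameter $\theta_0+\mathbf e/\sqrt{NT}$ equals $\theta(h_T)$ with $h_T\to(0,\partial_{\mathbf e}\omega(\theta_0)/\sqrt{DJ})$. Equation (S.6) and Le Cam's third lemma give the claim.

(b) For $\theta$ near $\theta_0$, the circle map $\Psi_{\theta_0}\circ\gamma_\theta$ has degree one. Average its time derivative over one period and use (S.11) at $\theta_0$. For $\theta\in\theta_0+\mathcal E$ this gives
$$
\omega(\theta)=\omega_0+\int_{\mathbb T}\int(a_\theta-a_{\theta_0})[\gamma_\theta(\varphi)]\cdot\nabla Z_{\theta_0}[\gamma_\theta(\varphi)]\,d\gamma_\theta(\varphi)\,\frac{d\varphi}{2\pi}.
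$$
Differentiating, we find
$$
\partial_{\mathbf e}\omega(\theta_0)=\langle\chi_{\mathbf e},\chi\rangle. \tag{S.8}
$$
Let $\psi[\mu]=b_{\theta_0}[\mu]^{-1}\partial_{\mathbf e}a_{\theta_0}[\mu]$. By Girsanov's theorem, the full-data log-likelihood ratio of $\theta_0+\mathbf e/\sqrt{NT}$ to $\theta_0$ is
$$
\frac1{\sqrt{NT}}\sum_{i=1}^N\int_0^T\psi[\mu^N_t](X^i_t)\cdot dW^i_t-\frac1{2T}\int_0^T\!\!\int|\psi[\mu^N_t]|^2d\mu^N_t\,dt+o_P(1).
$$
By (S.12) and (S.13), the second term tends to $-\frac12\|\chi_{\mathbf e}\|^2$. The martingale central limit theorem gives local asymptotic normality with information $\|\chi_{\mathbf e}\|^2$. Hájek's convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) then gives a Gaussian factor whose variance is
$$
\sup_{\chi_{\mathbf e}\ne0}\frac{(\partial_{\mathbf e}\omega(\theta_0))^2}{\|\chi_{\mathbf e}\|^2}=\|\Pi\chi\|^2,
$$
by (S.8). The same identity proves the last assertion of (b).

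(c) The cycle is a smoothly embedded circle. By compactness, some finite vector $\mathsf F(\mu)$ of Fourier coefficients embeds it in a Euclidean space. The function $\chi$ is smooth, since Lemma S.2 holds for every Sobolev index. Hence there is a smooth $\tilde a$ with
$$
\tilde a\big(x,\mathsf F(\gamma(\varphi))\big)=b_{\theta_0}[\gamma(\varphi)](x)\,\chi(\varphi,x).
$$
The family of drifts $a_{\theta_0}[\mu]+\epsilon\,\tilde a(\cdot,\mathsf F(\mu))$ has $\chi_{\mathbf e}=\chi$, and $\partial_\epsilon\omega=D>0$ by (S.8). It inherits (A1)–(A3). It also inherits (A4), whose last condition now involves only the phase. ∎

### S.4 Technical Proofs

Fix any integer $s>d/2+3$, and let $\|\cdot\|$ be the norm of $H=H^{-s}(\mathbb T^d)$. The set $\mathcal P$ is compact in $H$ and bounded in $H^{-s+3}$, and $x\mapsto\delta_x$ is $C^2$ into $H$. Put
$$
\mathcal L_\theta[\mu]=a_\theta[\mu]\cdot\nabla+\tfrac12(b_\theta b_\theta^\top)[\mu]:\nabla^2 .
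$$
This operator is defined for every $\mu\in H$.

**Lemma S.1.** *Assume (A1) and fix $t_0>0$.*

*(i) The function $\log q_\theta[\mathsf m](x,x')$, each of its derivatives in $(\theta,\mathsf m)$, and its Lipschitz constant in $x$ are bounded when $\mathsf m$ ranges over a bounded subset of $C([0,1];H)$.*

*(ii) The map $(\theta,\mu)\mapsto\Phi^\theta_t\mu$ is Lipschitz on $\Theta\times\mathcal P$, uniformly for $t\le t_0$. The map $(t,\theta,\mu)\mapsto(\Phi^\theta_{tr}\mu)_{r\in[0,1]}\in C([0,1];H)$ extends smoothly to a neighborhood of each point of $(0,\infty)\times\Theta\times\mathcal P$.*

*(iii) Let $\hat X$ start from $X_k$ at time $k$, use the same Brownian motion as $X$, and move in the field $\Phi^\theta_{t-k}\mu^N_k$. For every $j\ge1$,*
$$
\mathbb E\Big[\sup_{k\le t\le k+t_0}\big(\|\mu^N_t-\Phi^\theta_{t-k}\mu^N_k\|+|X_t-\hat X_t|\big)^j\,\Big|\,\mathcal F_k\Big]\le C_jN^{-j/2}.
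$$

*Proof.* (i) The coefficients are smooth maps from $\Theta\times H$ into every $C^j(\mathbb T^d)$, with derivatives bounded on bounded sets. On such sets Gårding's inequality holds for every $\sigma$:
$$
\langle v,\mathcal L_\theta[\mu]^*v\rangle_{H^\sigma}\le-c\|v\|^2_{H^{\sigma+1}}+C\|v\|_{H^\sigma}^2 .
$$
Let $\mathbb W_\sigma=L^2(0,1;H^{\sigma+1})\cap H^1(0,1;H^{\sigma-1})$, which embeds in $C([0,1];H^\sigma)$. By Lions' theorem (Lions and Magenes, 1972, Chapter 3), the map $v\mapsto(\partial_tv-\mathcal L_\theta[\mathsf m_t]^*v,\,v_0)$ is an isomorphism from $\mathbb W_\sigma$ onto $L^2(0,1;H^{\sigma-1})\times H^\sigma$, with uniformly bounded inverse. The inverse is therefore smooth in $(\theta,\mathsf m)$, with bounded derivatives.

Let $v$ solve the homogeneous equation with $v_0=\delta_x$. Then $t^jv_t$ solves the equation with zero initial value and source $jt^{j-1}v_t$. By induction, $t^jv\in\mathbb W_{-s+2j}$, with smooth dependence on $(\theta,\mathsf m)$ and bounded linear dependence on $\delta_x\in H$. Sobolev embedding gives the stated bounds for $q=v_1$. The Gaussian lower bound of Aronson (1968) gives $q\ge c$, so they hold for $\log q$.

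(ii) Let $v,\tilde v\in\mathbb W_{-s}$ solve the nonlinear equation $\partial_tv=\mathcal L_\theta[v]^*v$ with parameters $\theta,\tilde\theta$. The inequalities of Gårding and Young give
$$
\frac d{dt}\|v-\tilde v\|^2\le C\big(1+\|\tilde v\|^2_{H^{-s+1}}\big)\big(\|v-\tilde v\|^2+|\theta-\tilde\theta|^2\big). \tag{S.9}
$$
This proves uniqueness and the Lipschitz bound. Now apply the implicit function theorem to
$$
(t,\theta,\mu,v)\mapsto\big(\partial_rv-t\mathcal L_\theta[v_r]^*v_r,\ v_0-\mu\big)
$$
at $v_r=\Phi^\theta_{tr}\mu$ with $\mu\in\mathcal P$. The derivative of the coefficients in $v$ contributes an operator that is bounded on $H$, because $v_r$ is bounded in $H^{-s+2}$. So Lions' theorem applies to the linearization, and the extension follows.

(iii) By Itô's formula, $d\mu^N=\mathcal L_\theta[\mu^N]^*\mu^Ndt+d\mathcal M$, where $\mathcal M$ is an $H$-valued martingale whose quadratic variation grows at rate at most $C/N$. Apply the estimate (S.9) to the drift of $\|\mu^N_t-\Phi^\theta_{t-k}\mu^N_k\|^2$, and then use the inequalities of Burkholder–Davis–Gundy and Gronwall. The same two inequalities bound $X-\hat X$, since the coefficients are Lipschitz in $(x,\mu)$. ∎

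Let $\mathcal K$ be the closure of the trajectory $\{\Phi^{\theta_0}_t\delta_{x_0}:t\ge0\}$. The phrase "near $\mathcal K$" means that $(\theta,\mu)$ lies in a neighborhood of $\{\theta_0\}\times\mathcal K$, with $\mu\in H$ of unit mass.

**Lemma S.2.** *Assume (A1) and (A3). There are smooth maps $\omega(\theta)>0$, $\gamma_\theta(\varphi)\in\mathcal P$ and, near $\mathcal K$, $\Psi_\theta(\mu)\in\mathbb T$, with*
$$
\Phi^\theta_t\gamma_\theta(\varphi)=\gamma_\theta(\varphi+\omega(\theta)t),\qquad \Psi_\theta(\gamma_\theta(\varphi))=\varphi,\qquad \Psi_\theta(\delta_{x_0})=0 .
$$
*For $\mu\in\mathcal P$ near $\mathcal K$, with $\varrho(\mu)=\|\mu-\gamma_\theta(\Psi_\theta(\mu))\|$,*
$$
\big\|\Phi^\theta_t\mu-\gamma_\theta(\Psi_\theta(\mu)+\omega(\theta)t)\big\|\le Ce^{-ct}\varrho(\mu), \tag{S.10}
$$
$$
\int\mathcal L_\theta[\mu]Z_\theta[\mu]\,d\mu=\omega(\theta). \tag{S.11}
$$
*The function $D(\theta)$ is smooth and positive. Finally, let $\mathsf f_\theta(\mu)$ be smooth near $\mathcal K$, with mean $\bar{\mathsf f}_\theta$ over the cycle $\gamma_\theta$. Then there is a smooth function $\Xi_\theta(\mu)$ near $\mathcal K$ whose derivative along the flow is $\mathsf f_\theta-\bar{\mathsf f}_\theta$.*

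*Proof.* **Step 1: The return map.** Choose a point of the orbit and a hyperplane through it that is transverse to the orbit. By Lemma S.1(ii), the return time $\tau_\theta$ and the return map $\mathsf R_\theta$ are smooth near this point. By (A3), the derivative of $\mathsf R_{\theta_0}$ there has spectral radius less than one. In an equivalent norm, $\mathsf R_\theta$ is therefore a uniform contraction of a small ball $\mathcal B$ of the hyperplane. Its fixed point $\mu^\star_\theta$ is smooth in $\theta$, and it is a limit of probability measures. Its orbit is the cycle, and $\omega(\theta)=2\pi/\tau_\theta(\mu^\star_\theta)$.

The differences $x_j=\mathsf R^j_\theta\mu-\mu^\star_\theta$ satisfy $x_{j+1}=\mathsf G(\theta,x_j)$, where $\mathsf G(\theta,0)=0$ and $\|\partial_x\mathsf G\|\le\rho$. Differentiate this recursion in $(\theta,\mu)$. The highest derivative of $x_j$ is multiplied by $\partial_x\mathsf G$. Every other term is bounded by a multiple of $\|x_j\|$ or of a lower derivative. By induction on the order, $x_j$ and each of its derivatives decay exponentially, locally uniformly.

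**Step 2: The phase and the corrector.** By compactness, every $\mu$ near $\mathcal K$ reaches $\mathcal B$ at a bounded positive time, which can locally be chosen smooth in $(\theta,\mu)$. Let $t_j$ be the successive return times from then on. Define
$$
\Psi_\theta(\mu)=-\lim_j\omega(\theta)t_j\pmod{2\pi},\qquad \Xi_\theta(\mu)=-\lim_j\int_0^{t_j}\big(\mathsf f_\theta(\Phi^\theta_t\mu)-\bar{\mathsf f}_\theta\big)dt .
$$
In both limits, the increments are smooth functions of $(\theta,x_j)$ that vanish at $x_j=0$. So the limits exist and are smooth, and they do not depend on which visit to $\mathcal B$ is counted first. Along the flow, $\Psi_\theta$ increases at rate $\omega(\theta)$, which is (S.11), and $\Xi_\theta$ increases at rate $\mathsf f_\theta-\bar{\mathsf f}_\theta$. Subtract $\Psi_\theta(\delta_{x_0})$ from $\Psi_\theta$ and parametrize the cycle by the new phase.

**Step 3: Attraction and positivity.** For $\mu\in\mathcal B\cap\mathcal P$, Step 1 bounds the left side of (S.10) by $Ce^{-ct}\|\mu-\mu^\star_\theta\|$. A general $\mu$ enters $\mathcal B$ within distance $C\varrho(\mu)$ of $\mu^\star_\theta$. This is trivial if $\varrho(\mu)$ is bounded below. Otherwise it holds because the entrance map is Lipschitz and sends the nearby point $\gamma_\theta(\Psi_\theta(\mu))$ to $\mu^\star_\theta$. Before the entrance time, use Lemma S.1(ii). This proves (S.10).

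By (S.11), $Z_\theta[\gamma_\theta(\varphi)]$ is not constant. By Lemma S.1(i), $\gamma_\theta(\varphi)$ has a positive density. Hence $D(\theta)>0$. ∎

**Lemma S.3.** *Let $(\Lambda_j)$ be a finite positive sequence adapted to a filtration $(\mathcal G_j)$, with $\mathbb E_P[\Lambda_j\mid\mathcal G_{j-1}]=1$. Suppose that $|\log\Lambda_j|\le\epsilon_j\le C$, where $\epsilon_j$ is $\mathcal G_{j-1}$-measurable. Let $dQ=\prod_j\Lambda_j\,dP$. For every event $A$ and every $R>0$,*
$$
P(A)\le e^{CR}Q(A)^{1/2}+P\Big(\sum_j\epsilon_j^2>R\Big),\qquad \|P-Q\|_{\rm TV}^2\le C\,\mathbb E_P\sum_j\epsilon_j^2 .
$$

*Proof.* We have
$$
\mathbb E[\Lambda_j^{-1}\mid\mathcal G_{j-1}]=1+\mathbb E[(\Lambda_j-1)^2/\Lambda_j\mid\mathcal G_{j-1}]\le e^{C\epsilon_j^2}.
$$
Hence $\mathbb E\big[\prod_j\Lambda_j^{-1}e^{-C\epsilon_j^2}\big]\le1$. The Cauchy–Schwarz inequality gives the first bound. The inequalities of Jensen and Pinsker give the second. ∎

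In particular, Lemma S.3 compares the hidden Markov models of Section 3.1 for two sequences $\vartheta,\vartheta'$ drawn in advance. In that case $\epsilon_k=C\min(1,|\vartheta_k-\vartheta_k'|)$, by Lemma S.1(i) and (A2).

**Lemma S.4 (Reduction to the phase model).** *Assume (A1)–(A4) and (2.3). Uniformly in $\theta\in U$ and in events $A$,*
$$
P^N_\theta(A)\le C\,Q^N_\theta(A)^{1/4}+O(T^{-\infty}),\qquad \|P^N_\theta-Q^N_\theta\|_{\rm TV}\le C\big(|\theta-\theta_0|+T^{-1}\big)^c .
$$

*Proof.* We omit the index $\theta$. For $N=\infty$ the argument is the same, with all particle fluctuations equal to zero.

**Step 1: The population stays near the cycle.** By (S.10), there is an integer $t_0$ with $\varrho(\Phi_{t_0}\mu)\le\varrho(\mu)/2$. By Lemma S.1(iii),
$$
\bar\delta=\max_{k\le T}\ \sup_{t\le t_0}\|\mu^N_{k+t}-\Phi_t\mu^N_k\|\prec N^{-1/2}.
$$
Lemma S.1(ii) gives $\|\mu^N_t-\Phi^{\theta_0}_t\delta_{x_0}\|\le Ce^{Ct}(|\theta-\theta_0|+\bar\delta)$. If $U$ is small, then w.o.p. $\mu^N$ stays near $\mathcal K$ until a fixed time at which $\varrho$ is as small as we wish. The recursion $\varrho(\mu^N_{k+t_0})\le\varrho(\mu^N_k)/2+C\bar\delta$ then keeps it near the cycle. Thus w.o.p.
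$$
\varrho(\mu^N_t)\le Ce^{-ct}+C\bar\delta\qquad(0\le t\le T). \tag{S.12}
$$
Stochastic integrals below are stopped when $\mu^N$ leaves a fixed neighborhood of $\mathcal K$.

**Step 2: The phase is nearly Brownian.** Itô's formula and (S.11) give, for a continuous lift of the phase,
$$
d\Psi(\mu^N_t)=\Big(\omega+\frac{\mathsf c(\mu^N_t)}N\Big)dt+\frac1N\sum_{i=1}^N\chi[\mu^N_t](X^i_t)\cdot dW^i_t .
$$
Here, with $b_j$ the columns of $b[\mu]$,
$$
\mathsf c(\mu)=\frac12\sum_j\int\Psi''(\mu)\big(b_j(x)\cdot\nabla_x\delta_x,\ b_j(x)\cdot\nabla_x\delta_x\big)\,\mu(dx).
$$
Put $\mathsf d(\mu)=\int|\chi[\mu]|^2d\mu$, whose mean over the cycle is $D(\theta)$. Lemma S.2 with index $2s$ shows that both integrands depend smoothly on $\mu$ as elements of $H^s$. So $\mathsf c$ and $\mathsf d$ are smooth near $\mathcal K$ in $H$.

For $\mathsf f\in\{\mathsf c,\mathsf d\}$, apply Itô's formula to the corrector $\Xi$ of Lemma S.2. The boundary terms are bounded, the second-order term is $O(T/N)$, and the martingale is $O_\prec(\sqrt{T/N})$. Hence
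$$
\int_0^t\mathsf f(\mu^N_r)\,dr=\bar{\mathsf f}\,t+O_\prec(1),\qquad\text{uniformly in }t\le T .
$$
Now omit the first particle and define
$$
M_t=N^{-1/2}\sum_{i=2}^N\int_0^t\chi[\mu^N_r](X^i_r)\cdot dW^i_r .
$$
The omitted term contributes $O_\prec(\sqrt T/N)$ to the phase. Continue $M$ after time $T$ by an independent Brownian motion, and write $M_t=\mathsf B(\langle M\rangle_t)$ with $\mathsf B$ a standard Brownian motion. Since $\langle M\rangle_t=D(\theta)t+O_\prec(1)$, the modulus of continuity of $\mathsf B$ gives $M_t=\mathsf B(D(\theta)t)+O_\prec(1)$. With
$$
\varphi_k=(\omega+\bar{\mathsf c}/N)k+N^{-1/2}\,\mathsf B(D(\theta)k),
$$
we conclude that
$$
\Psi(\mu^N_t)=\varphi_k+\omega(t-k)+O_\prec(N^{-1/2})\quad(k-1\le t\le k),\qquad \varphi_k-\omega k\prec\sqrt{T/N}. \tag{S.13}
$$

**Step 3: Change of measure.** Let $\mathcal G_k=\mathcal F_k\vee\sigma(\mathsf B)$. Knight's theorem states that orthogonal continuous martingales, each run on its own clock, are independent Brownian motions (Revuz and Yor, 1999, Theorem V.1.9). The martingale $M$ is orthogonal to $W^\iota$. Apply the theorem to their increments after time $k-1$, conditionally on $\mathcal F_{k-1}$. The path of $\mathsf B$ up to $\langle M\rangle_{k-1}$ is $\mathcal F_{k-1}$-measurable. It follows that, given $\mathcal G_{k-1}$, the increments of $W^\iota$ after time $k-1$ are still Brownian.

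Let $\hat X_k$ be the value at time $k$ of the process in Lemma S.1(iii) started at time $k-1$, and let $\hat X_0=x_0$. Given $\mathcal G_{k-1}$, the variable $\hat X_k$ has density $q[\Phi_\cdot\mu^N_{k-1}](X_{k-1},\cdot)$. Define
$$
\Lambda_k'=\frac{q_{k,\theta,\varphi_k}(\hat X_{k-1},\hat X_k)}{q[\Phi_\cdot\mu^N_{k-1}](X_{k-1},\hat X_k)},\qquad \Lambda_k''=\frac{g(\hat X_k,Y_k)}{g(X_k,Y_k)} .
$$
At step $k$, reveal first the Brownian paths up to time $k$ and then $Y_k$. Both factors have conditional mean one. After reweighting by their product, $\mathsf B$ is still a Brownian motion. Given $\mathsf B$, the sequence $(\hat X_k,Y_k)$ is then exactly the hidden Markov model with $\vartheta_k=(\theta,\varphi_k)$.

By Lemma S.1(i) and (A2), $|\log\Lambda_k'|$ and $|\log\Lambda_k''|$ are bounded by
$$
C|X_{k-1}-\hat X_{k-1}|+C\delta_k\qquad\text{and}\qquad C|X_k-\hat X_k|
$$
respectively. Here $\delta_k$ is the uniform distance between $\Phi_\cdot\mu^N_{k-1}$ and the path in (3.1) with $\varphi=\varphi_k$. Each bound is known before the corresponding factor is revealed. Moreover, $X_k-\hat X_k\prec N^{-1/2}$.

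Equations (S.10), (S.12) and (S.13) give $\delta_k\le Ce^{-ck}+O_\prec(N^{-1/2})$. Comparing both paths with $\Phi^{\theta_0}_t\delta_{x_0}$ also gives $\delta_k\le Ce^{Ck}(|\theta-\theta_0|+T^{-c})$ w.o.p. Use the second bound for small $k$ and the first for large $k$. Since $T/N\le T^{1-\beta}$, the sum of the squares of all the bounds is w.o.p. at most $C(|\theta-\theta_0|+T^{-1})^c$.

Lemma S.3 now compares $P^N_\theta$ with the model that uses the phases $\varphi_k$. That model differs from (3.2) only by the phase drift $\bar{\mathsf c}/N$. The Cameron–Martin density of this drift has second moment at most $e^{CT/N}$. One more application of the Cauchy–Schwarz inequality gives both assertions. ∎

For a function $F$ of $y_{1:T}$, let $c_j(F)$ be the largest change in $F$ caused by changing $y_j$ alone.

**Lemma S.5.** *Assume (A1)–(A4). The following hold uniformly in $\vartheta\in(U\times\mathbb R)^T$.*

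*(i) Let $F$ be a derivative of $\ell$ of order $r\in\{1,2,3\}$ in components of $\vartheta_{k_1},\dots,\vartheta_{k_r}$. Then*
$$
|F|\le C\rho^{\operatorname{diam}\{k_1,\dots,k_r\}},\qquad c_j(F)\le C\rho^{\operatorname{diam}\{k_1,\dots,k_r,j\}}.
$$

*(ii) For bounded real $F$ and all real $t$, $E_\vartheta e^{t(F-E_\vartheta F)}\le\exp\big(Ct^2\sum_jc_j(F)^2\big)$.*

*(iii) There is a Lipschitz matrix function $\mathsf J$ on $\mathbb T$ with the following property. If $\vartheta_k=(\theta,\varphi_k)$ and $|\varphi_{k+1}-\varphi_k-\omega(\theta)|\le\delta$ for all $k$, then*
$$
E_\vartheta f(Y_{k+1:k+m})=F_\theta(\varphi_k)+O(\delta+\rho^k), \tag{S.14}
$$
$$
-E_\vartheta\sum_j\partial_j\partial_k\ell(\vartheta)=\mathsf J(\varphi_k)+O\big(\delta+|\theta-\theta_0|+\rho^k+\rho^{T-k}\big). \tag{S.15}
$$

*(iv) The matrix $\mathbf J$ exists, equals $\int\mathsf J\,d\varphi/2\pi$, and is positive definite.*

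*Proof.* (i) Write $\ell=\log\int\exp\big(\sum_kV_k(x_{k-1},x_k)\big)dx_{1:T}$, where
$$
V_k=\log q_{k,\theta_k,\varphi_k}(x_{k-1},x_k)+\log g_{\theta_k}(x_k,y_k).
$$
The potentials and their derivatives in $\vartheta_k$ are uniformly bounded. For any uniformly bounded potentials, the normalized integrand is the law of a Markov chain whose transition densities are bounded below. Bounded functions of its past and future, separated by a gap of length $j$, thus have covariance $O(\rho^j)$.

A derivative of $\ell$ with respect to the potentials is a joint cumulant of local functions. Such a cumulant vanishes if its arguments split into two independent groups. Splitting the indices at their largest gap therefore bounds it by $C\rho^{\operatorname{diam}}$. The chain rule gives the first bound. For the second, interpolate linearly between the two versions of $V_j$, which adds one argument to the cumulant.

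(ii) The chain $(X_k,Y_k)$ also has transition densities bounded below. Two copies that differ at time $i$ can be coupled so that they differ at time $j$ with probability at most $\rho^{j-i}$. The $i$th martingale increment of $F$ is then at most $C\sum_{j\ge i}\rho^{j-i}c_j(F)$. The claim follows from the Azuma–Hoeffding bound.

(iii) Suppose that the kernels of two such chains differ by $\delta_i$ at step $i$, and allow different initial laws. Under the stepwise maximal coupling, the chains differ at time $j$ with probability at most $C\rho^j+C\sum_{i\le j}\rho^{j-i}\delta_i$. Comparing $P_\vartheta$ with $\mathsf P_{\theta,\varphi_k-\omega k}$, we have $\delta_i\le C(\delta|i-k|+e^{-ci})$. This gives (S.14).

For (S.15), consider a window of steps $-l,\dots,l$, started at $x_0$, with parameter $\theta_0$, phases $\varphi+\omega_0i$ and no transient. Let $\mathsf J_l(\varphi)$ be the left side of (S.15) at the center of this window. By the cumulant and coupling bounds, a perturbation of size $\delta_i$ at distance $i$ from the center changes this quantity by at most $C\rho^{|i|}\delta_i$. Adding or removing distant steps is such a perturbation, because a removed step corresponds to a zero potential. Hence the functions $\mathsf J_l$ are uniformly Lipschitz and converge exponentially to a limit $\mathsf J$. The same comparison with $l=\lfloor\min(k,T-k)/2\rfloor$ gives (S.15).

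(iv) These arguments also apply to $\mathsf P_{\theta,\varphi}$, which has no transient and has one additional bounded potential at time zero. Summing (S.15) over $k$ and using (S.1) identifies $\mathbf J$.

For $h\ne0$, put $f_\varphi=h\cdot\nabla p_{\eta_0,\varphi}$ and
$$
F=T^{-1/2}\sum_{k\le T-m}f_{\omega_0k}(Y_{k+1:k+m}).
$$
The variance of $F$ is bounded, by (ii). The derivative of its mean in the direction $h$ of $(\eta,\varphi)$ is $T^{-1/2}\sum_k\int f^2_{\omega_0k}\,dy$. By (A4) and (S.1), this is at least $c\sqrt T$ for large $T$. The Cramér–Rao inequality gives $h^\top\mathbf Jh>0$. ∎

**Lemma S.6.** *Assume (A1)–(A4) and (2.3). Let $w$ have supremum and total variation at most $C$. Consider the phase model (3.2) with $\theta\in U_T$. Put $z_k=\varphi_k-\omega_0k$ and $S(w)=T^{-1/2}\sum_kw_k^\top\partial_k\ell(\vartheta)$. Then w.o.p.*
$$
\Big|\Delta(w)-S(w)-T^{-1/2}\sum_kw_k^\top\mathbf J\,(\eta-\eta_0,z_k)\Big|\le C\sqrt T\,|\eta-\eta_0|^2+T^{-c}. \tag{S.16}
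$$
*At $\theta=\theta_0$, in addition,*
$$
-\frac1T\sum_{j,k}w_j^\top\partial_j\partial_k\ell(\vartheta)\,w_k=\int_0^1w^\top\mathbf Jw+o_P(1). \tag{S.17}
$$

*Proof.* Let $k_*$ be the first index of the block that contains $k$, and put $\epsilon=|\eta-\eta_0|$. Expectations below are conditional on $B$.

**Step 1: The preliminary phase estimate.** We have $|\omega-\omega_0|\le2/T$, $N\ge L^2$ and $L\le T^{2/3}$. Therefore
$$
z_{k+1}-z_k\prec L^{-1},\qquad z_k-z_{k_*}\prec L^{-1/2},\qquad n|z_k|\le2+O_\prec(\sqrt{T/N}).
$$
By Lemma S.5(ii), (S.14) and (S.1), the block $I$ containing $k$ satisfies
$$
A_I=e^{inz_{k_*}}+O(\epsilon)+O_\prec(L^{-1/2}).
$$
For small $U$ this stays away from the branch cut of the argument. So the vectors $d_k=(\eta-\eta_0,\,z_k-\hat z_k)$ satisfy
$$
\|d\|_\infty\le C\epsilon+O_\prec(L^{-1/2}).
$$

**Step 2: Taylor expansion.** Define the row vectors
$$
H_k=-\sum_jw_j^\top\partial_j\partial_k\ell(\vartheta)-w_k^\top\mathbf J .
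$$
Expand $\partial_j\ell(\hat\vartheta)$ around $\vartheta$. The bounds of Lemma S.5(i) are uniform in the data, so they apply although $\hat\vartheta$ is random. The expression inside the absolute value in (S.16) equals
$$
T^{-1/2}\sum_kH_kd_k+O\big(\sqrt T\,\|d\|_\infty^2+T^{-1/2}\big).
$$
Since $\sqrt T/L\le CT^{(1-\beta)/2}$, it suffices to prove that
$$
\Big|\sum_kH_kd_k\Big|\le CT\epsilon^2+O_\prec(T/L). \tag{S.18}
$$

**Step 3: The mean part.** By Lemma S.5(i) and (S.15),
$$
\mathbb EH_k=w_k^\top\big\{\mathsf J(\omega_0k+z_{k_*})-\mathbf J\big\}+O(\epsilon)+O_\prec(L^{-1/2})+r_k,\qquad\sum_k|r_k|\le C .
$$
The terms $r_k$ account for the two ends of the record and for replacing $w_j$ by $w_k$. Within a block, the partial sums of the matrices in braces are $O_\prec(1)$, by (S.1). The variations of $w$ and $d$ on a block are also $O_\prec(1)$. Summation by parts on each of the $O(T/L)$ blocks gives
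$$
\Big|\sum_k(\mathbb EH_k)d_k\Big|\le O_\prec(T/L)+T\big(C\epsilon+O_\prec(L^{-1/2})\big)\|d\|_\infty .
$$

**Step 4: The fluctuating part.** Write $d_k=d_{k_*}+(0,z_k-z_{k_*})$. By Lemma S.5(i)–(ii), the sum of $H_k-\mathbb EH_k$ over a block is $O_\prec(\sqrt L)$. So the terms $d_{k_*}$ contribute $O_\prec(TL^{-1/2})\|d\|_\infty$. The terms $z_k-z_{k_*}$ are determined by $B$. The same concentration bound shows that they contribute $O_\prec(\sqrt{T/L})$.

Steps 3 and 4, together with $2xy\le x^2+y^2$, prove (S.18). At $\theta_0$, the argument of Step 3 and the concentration bound give $T^{-1}\sum_kH_kw_k\prec L^{-1/2}$. This proves (S.17). ∎

**Lemma S.7.** *Under the assumptions of Theorem 4.1, there are events $\mathcal A_T$ determined by $Y_{1:T}$ such that $P^N_{\theta_0}(\mathcal A_T)\to1$ and $P^N_\theta(\mathcal A_T)=O(T^{-\infty})$, uniformly over $\theta\notin U_T$ in the support of the prior.*

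*Proof.* We construct two events and take their intersection. The second is needed only if the prior is not supported in $U$.

**Step 1: Wrong frequencies in $U$.** Let $A=A_{\{1,\dots,T\}}$. By Lemma S.5(ii) and (S.14), w.o.p. under $Q^N_\theta$,
$$
A=\frac1T\sum_kF_\theta(\omega k)e^{-in\omega_0k}+o(1),\qquad\text{uniformly in }\theta\in U .
$$
At $\theta_0$ this tends to $1$. Choose a partial Fourier sum $\tilde F$ of $F_{\theta_0}$ that contains the frequency $n$ and is uniformly within $0.02$ of $F_{\theta_0}$. Shrink $U$ so that three conditions hold:

- $\|F_\theta-\tilde F\|_\infty\le0.04$;
- $n|\omega-\omega_0|\le0.1$;
- $j\omega-n\omega_0$ stays away from $2\pi\mathbb Z$ for every other frequency $j$ of $\tilde F$.

The third is possible because $\omega_0/2\pi$ is irrational. The other frequencies then contribute $O(1/T)$. With $y=nT(\omega-\omega_0)$, the frequency $n$ contributes a term of modulus
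$$
\frac{|\sin(y/2)|}{T|\sin(y/2T)|}\le0.85\qquad\text{when }|y|>2 .
$$
By Lemma S.4, the event $\{|A|\ge0.95\}$ has the required properties for $\theta\in U\setminus U_T$.

**Step 2: Parameters outside $U$.** Let $\mathcal C$ be the set of pairs $(\theta,\mathfrak m)$ with $\theta\in\Theta\setminus U$ and $\mathfrak m$ invariant under $\Phi^\theta_1$. This set is compact. For a bounded function $\phi$ of finitely many observations, $\mathsf S_{\theta,\mu}(\phi)$ is continuous in $(\theta,\mu)$, by Lemma S.1. Hence (A5) and a finite covering provide a bounded vector-valued function $\phi(y_{1:l})$ and $\delta>0$ such that
$$
|\mathsf S_{\theta,\mathfrak m}(\phi)-\mathsf S_0(\phi)|>4\delta\qquad\text{on }\mathcal C .
$$

Let $\mathfrak m_T=T^{-1}\sum_{k\le T}\delta_{\mu^N_k}$. By Lemma S.1(iii), w.o.p. $\max_k\|\mu^N_{k+1}-\Phi^\theta_1\mu^N_k\|\le T^{-1/2}$. Along any sequence of outcomes satisfying this bound, with parameters outside $U$, every limit point of $(\theta,\mathfrak m_T)$ lies in $\mathcal C$. So w.o.p., uniformly in $\theta\notin U$,
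$$
|\mathsf S_{\theta,\mathfrak m_T}(\phi)-\mathsf S_0(\phi)|>3\delta .
$$
At $\theta_0$, this difference tends to zero in probability, by (S.12), (S.13) and (S.1).

It remains to compare $\mathsf S_{\theta,\mathfrak m_T}(\phi)$ with the statistic $\bar\phi=T^{-1}\sum_{k\le T-l}\phi(Y_{k+1:k+l})$. From time $k-j$ on, replace $X$ by the process $\hat X$ of Lemma S.1(iii). By Lemma S.1(i), that process forgets its starting point geometrically fast. If it started from the law $\mu^N_{k-j}$, it would solve the MVSDE. Therefore
$$
\big|\mathbb E[\phi(Y_{k+1:k+l})\mid\mathcal F_{k-j}]-\mathsf S_{\theta,\Phi^\theta_j\mu^N_{k-j}}(\phi)\big|\le C\rho^j+C_jN^{-1/2}.
$$
Fix $j$ with $C\rho^j<\delta/2$. We have $\|\Phi^\theta_j\mu^N_{k-j}-\mu^N_k\|\prec N^{-1/2}$. Apply the Azuma–Hoeffding inequality on each residue class of $k$ modulo $j+l$. It gives $|\bar\phi-\mathsf S_{\theta,\mathfrak m_T}(\phi)|\le\delta$ w.o.p., uniformly in $\theta\in\Theta$. The event $\{|\bar\phi-\mathsf S_0(\phi)|\le2\delta\}$ therefore has the required properties for $\theta\notin U$. ∎
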